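\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}[1]{$(\mathcal{A}_{#1})$}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large\textbf{Exceptional drifts and the best guaranteed uniform rate
in a non-ergodic Gaussian Vasicek-type model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $dX_t=\theta(\mu+X_t)dt+dG_t$, $X_0=0$, observed on $[0,T]$,
where $\theta>0$ and $G$ is Gaussian. Es-Sebaiy and Es.Sebaiy state
that least squares is strongly consistent, with rates $e^{\theta T}$
for $\theta$ and $T^{1-\eta}$ for $\mu$, under five hypotheses on $G$
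involving a H\"older exponent $\gamma$ and a growth exponent
$\eta\le\gamma$. These hypotheses allow exceptional values of
$\theta$, at which least squares is inconsistent when $\mu=0$. We
prove that $\Z\subset(0,\infty)$ is the exceptional set of such a
noise if and only if $\sum_{a\in\Z}\min(a,1/a)<\infty$ and $\Z$ has
$O(\omega^{1-\gamma/\eta})$ points in $[\omega/2,\omega]$ as
$\omega\to0$. When the law of $G$ is known, the best rate for $\theta$
that the hypotheses guarantee uniformly on compact parameter sets is
$e^{\theta T/2}$. It is attained for every such noise, and for each
pair $(\gamma,\eta)$ there is a noise for which no estimator does
better. On compact parameter sets, the rate $T^{1-\eta}$ for $\mu$ can
be kept with no exception, and one known exceptional value improves it
to an exponential rate wherever the process explodes.
\end{abstract}

\noindent{\bf AMS Classification Numbers:} 60G15; 62F12; 62M09; 62C20;
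30H10.

\section{Introduction}

By a \emph{noise} we mean a centered Gaussian process
$G=\{G_t,t\ge0\}$, not identically zero, with the following property.
\begin{itemize}
\item[\A1] $G_0=0$, and $E[(G_t-G_s)^2]\le c|t-s|^{2\gamma}$ for all
$s,t\ge0$, where $c>0$ and $\gamma\in(0,1)$.
\end{itemize}
We take the modification whose paths are locally H\"older of every
order below $\gamma$. The non-ergodic Vasicek-type model is
\begin{equation}\label{GV}
X_0=0,\qquad dX_t=\theta(\mu+X_t)dt+dG_t ,
\end{equation}
with unknown $\theta>0$, $\mu\in\R$ and $\alpha=\theta\mu$. Put
$\overline X_T=\frac1T\int_0^TX_tdt$ and
$S_T=\int_0^T(X_t-\overline X_T)^2dt$. The least squares estimators
(LSEs) of Es-Sebaiy and Es.Sebaiy \cite{EE} can be written as
\begin{equation}\label{LSE}
\widetilde\theta_T=\frac{\frac12X_T^2-X_T\overline X_T}{S_T},\qquad
\widetilde\alpha_T=\frac{X_T}{T}-\widetilde\theta_T\overline X_T,\qquad
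\widetilde\mu_T=\frac{\widetilde\alpha_T}{\widetilde\theta_T}.
\end{equation}
With $\xi_T=\int_0^Te^{-\theta(T-s)}dG_s$, the other hypotheses of
\cite{EE} are the following, as $T\to\infty$.
\begin{itemize}
\item[\A2] $T^{-2\eta}E(G_T^2)\to\lambda_G^2>0$ for some
$\eta\in(0,1)$. (By \A1, $\eta\le\gamma$.)
\item[\A3] $E(\xi_T^2)\to\sigma_G^2>0$.
\item[\A4] $E(G_s\xi_T)\to0$ for each $s$.
\item[\A5] $T^{-\eta}E(G_sG_T)\to0$ for each $s$, and
$T^{-\eta}E(G_T\xi_T)\to0$.
\end{itemize}
Theorem 3.1 of \cite{EE} asserts that the LSEs are strongly consistent
under \A1. Theorem 3.2 there asserts that, under \A1--\A5,
\begin{equation}\label{EElimit}
\left(e^{\theta T}(\widetilde\theta_T-\theta),\,
T^{1-\eta}(\widetilde\mu_T-\mu)\right)\overset{Law}{\longrightarrow}
\left(\frac{2\theta\sigma_GN_2}{\mu+\zeta(\theta)},\,
\frac{\lambda_G}{\theta}N_1\right),
\end{equation}
where $\zeta(\theta)=\int_0^\infty e^{-\theta s}dG_s$, the variables
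$N_1,N_2$ are standard normal, and $N_1,N_2,G$ are independent.

Both proofs divide by $\mu+\zeta(\theta)$, which the hypotheses do not
prevent from vanishing. For example, the ergodic process
$dY_t=-Y_tdt+dW_t$, $Y_0=0$, solves (\ref{GV}) with
$(\theta,\mu)=(a,0)$ and $G_t=Y_t-a\int_0^tY_sds$, for any $a>0$. This
noise satisfies \A1--\A5, yet $\widetilde\theta_T\to0$ in probability
(Section \ref{sect-OU}). So the consistency theorem is false as
stated. We call
\[
\Z_G=\{\theta>0:\ \zeta(\theta)=0\ \text{almost surely}\}
\]
the \emph{exceptional set} of $G$. Our aim is to find out how large
this set can be, and which rates \A1--\A5 do guarantee.

\medskip
\noindent\emph{\underline{The exceptional sets}}:\\
The LSE of $\theta$ is inconsistent exactly on $\Z_G\times\{0\}$
(Theorem \ref{th-cons}). For $0<\eta\le\gamma<1$, a set $\Z$ is the
exceptional set of a noise satisfying \A1--\A5 with these exponents if
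and only if
\begin{align}
&\sum_{a\in\Z}\min(a,1/a)<\infty,\label{B}\\
&\#\left(\Z\cap[\omega/2,\omega]\right)=O\big(\omega^{1-\gamma/\eta}\big)
\quad\text{as }\omega\to0\label{C}
\end{align}
(Theorem \ref{th-sets}). If $\gamma\ge2\eta$, then (\ref{C}) follows
from the Blaschke condition (\ref{B}). If $\gamma<2\eta$, it is a
further restriction. For instance, $\{n^{-p}:n\ge1\}$ occurs exactly
when $p>1$ and $1+1/p\le\gamma/\eta$.

\medskip
\noindent\emph{\underline{The rate for $\theta$}}:\\
No single estimator of $\theta$ is consistent for all noises
satisfying \A1--\A5 (Proposition \ref{prop-OU}). If the law of $G$ is
known, then \A1 alone gives an estimator with rate $e^{\theta T/2}$,
uniformly on a given compact parameter set (Theorem \ref{th-upper}).
For every $(\gamma,\eta)$ there is a noise satisfying \A1--\A5, with
one exceptional value $a$, for which no estimator has a better uniform
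rate near $(a,0)$ (Theorem \ref{th-lower}). Thus, in the locally
uniform sense, the hypotheses guarantee exactly half of the exponent
in (\ref{EElimit}). The lower bound depends on $\mu$ being unknown
(Remark \ref{rem-mu}).

\medskip
\noindent\emph{\underline{The rate for $\mu$}}:\\
On a compact parameter set, the normal limit in (\ref{EElimit}) can be
obtained with no exception and no knowledge of $G$. If one point of
$\Z_G$ is known, then $\mu$ can be estimated at an exponential rate
outside $\Z_G\times\{0\}$ (Proposition \ref{prop-mu}). So every noise
that defeats least squares at one parameter also allows the rate
$T^{1-\eta}$ to be beaten at all but countably many parameters.

\medskip
Let us relate this to earlier work. The general consistency statement
first appears, for $\mu=0$, in \cite{EEO}, and it is restated in
\cite[Theorem 2.1]{CGL}. Least squares for particular classes of noise
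is studied in \cite{BEO,XY,Yu,CGL,MRD}. For fractional Brownian noise,
maximum likelihood is treated in \cite{LR,TXY} and discrete sampling
in \cite{JPXYY}. These particular noises, like the three examples of
\cite{EE}, are self-similar or have stationary increments. They have
no exceptional values (Proposition \ref{prop-empty}), so the results
about them are not affected.

The need for a non-zero explosive amplitude is classical in
autoregression \cite{LW}, and a related degeneracy makes least squares
inconsistent for vector autoregressions with common explosive roots
\cite{PM}. The example above is the continuous-time form of a common
factor in an ARMA model. We know of no earlier description of the sets
$\Z_G$, or of the rates near them. Three of our tools are borrowed.
The necessity of (\ref{B}) is the argument of Shapiro and Shields
\cite{SS} for zeros on a radius. Multiplication by a Blaschke product
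is the standard way to make a moving average non-canonical; see
\cite{AW} for a version related to M\"untz's theorem. The correction
of a variance by successive positive terms at finer scales, in Lemma
\ref{lem-var}, follows the pattern of Nash's iteration \cite{Nash}.

Section \ref{sect-aux} contains three lemmas. The main theorems are
proved in Section \ref{sect-main}, and Section \ref{sect-appli} treats
specific noises. The Appendix states the facts on Hardy spaces that we
use.

\section{Notations and auxiliary results}\label{sect-aux}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\|\cdot\|_2$ for
that of $L^2(\R)$, and $\widehat f(z)=\int_0^\infty e^{-zt}f(t)dt$.
Functions and processes on $[0,\infty)$ are extended by zero to
negative times. Integrals of smooth functions against $dG$ or $dX$ are
defined by integration by parts. An estimator is set to $0$ when its
denominator vanishes. The constant $C$ may change from line to line.

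By \A1, the $L^2(\Omega)$-valued function $\widehat G$ is analytic on
$\re z>0$, with
\begin{equation}\label{growth}
\|\widehat G(z)\|\le C(\re z)^{-1-\gamma},\qquad
\zeta(z):=\int_0^\infty e^{-zs}dG_s=z\widehat G(z).
\end{equation}
It is not identically zero, since the Laplace transform is injective.
Hence $\Z_G$ has no accumulation point in $(0,\infty)$, and each
$a\in\Z_G$ is a zero of $\zeta$ of some finite order $k_a\ge1$. Put
\[
U_t(\theta)=\int_t^\infty e^{-\theta(s-t)}dG_s
=\theta\int_0^\infty e^{-\theta u}(G_{t+u}-G_t)du .
\]

\begin{lemma}\label{lem-rep}
Under \A1, the solution of (\ref{GV}) is
\begin{equation}\label{rep}
X_t=(\mu+\zeta(\theta))e^{\theta t}-\mu-U_t(\theta).
\end{equation}
For $\theta,\theta'$ in a compact subset of $(0,\infty)$ and
$s,t\ge0$,
\[
\|U_t(\theta)\|\le C,\quad
\|U_t(\theta)-U_s(\theta)\|\le C|t-s|^\gamma,\quad
\|U_t(\theta)-U_t(\theta')\|\le C|\theta-\theta'|.
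\]
If $\gamma<\gamma'<1$, then $G_t$ and $U_t(\theta)$ are
$O(t^{\gamma'})$ almost surely as $t\to\infty$.
\end{lemma}

\begin{proof}
We have $X_t=\mu(e^{\theta t}-1)+e^{\theta t}\int_0^te^{-\theta s}dG_s$,
and the integral equals $\zeta(\theta)-e^{-\theta t}U_t(\theta)$. The
three bounds follow from \A1 and Minkowski's inequality. By
\cite[Lemma 2.2]{EE}, \A1 implies $G_t/t^{\gamma'}\to0$ almost surely,
and the bound for $U_t$ follows from its definition.
\end{proof}

The next lemma provides kernels with prescribed zeros. Condition
(\ref{C}) controls their duration in terms of their frequency.

\begin{lemma}\label{lem-ker}
Let $0<\eta\le\gamma<1$, let $\Z\subset(0,\infty)$ satisfy (\ref{B})
and (\ref{C}), and put $\omega_j=2^{-j\eta/\gamma}$. There are real,
locally absolutely continuous functions $g_j$ on $\R$, $j\ge0$,
vanishing on $(-\infty,0]$, such that $\widehat g_j=0$ on $\Z$ and
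\[
\|g_j\|_2=1,\qquad\|g_j'\|_2\le C\omega_j,\qquad
\int_0^\infty t^2g_j(t)^2dt\le C4^j .
\]
\end{lemma}

\begin{proof}
By (\ref{B}), the product
\begin{equation}\label{blaschke}
B(z)=\prod_{a\in\Z,\,a\le1}\frac{z-a}{z+a}\
\prod_{a\in\Z,\,a>1}\frac{a-z}{a+z}
\end{equation}
converges locally uniformly off $(-\infty,0]$ and vanishes exactly on
$\Z$. It satisfies $|B|\le1$ on $\re z>0$. For real $y\ne0$,
\[
|B(iy)|=1,\qquad|B'(iy)|=D(y):=\sum_{a\in\Z}\frac{2a}{a^2+y^2}.
\]
Note that $D(y)\le D(\omega)\max(1,\omega^2/y^2)$ for $\omega>0$. With
$\rho=\gamma/\eta\ge1$, we claim that
\begin{equation}\label{delay}
D(\omega)\le C\omega^{-\rho},\qquad0<\omega\le1 .
\end{equation}
If $\rho\ge2$, this follows from $D(\omega)\le D(1)\omega^{-2}$. Let
$\rho<2$. The points $a>1$ contribute a bounded amount. By (\ref{C}),
the points of $[2^{-l-1},2^{-l}]$ contribute at most
$C\min(2^{-l(2-\rho)}\omega^{-2},2^{l\rho})$. Summing over $l\ge0$
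gives (\ref{delay}).

Let $q(z)=c_0z^2(1+z)^{-4}$, with $c_0>0$ such that
$\int|q(iy)|^2dy=2\pi$. By (H1) of the Appendix, the formula
\[
\widehat g_j(z)=\omega_j^{-1/2}q(z/\omega_j)B(z)
\]
defines a real function $g_j$ supported in $[0,\infty)$. Plancherel's
identity gives $\|g_j\|_2=1$ and $\|g_j'\|_2=C\omega_j$. The function
$y\mapsto\widehat g_j(iy)$ is continuous on $\R$ and smooth away from
$0$. Its derivative is bounded in modulus by
\[
\omega_j^{-3/2}|q'(iy/\omega_j)|
+\omega_j^{-1/2}|q(iy/\omega_j)|\max(1,\omega_j^2/y^2)\,D(\omega_j).
\]
Since $q$ has a double zero at $0$, this has $L^2$ norm at most
$C(\omega_j^{-1}+D(\omega_j))\le C\omega_j^{-\rho}=C2^j$. Plancherel's
identity then gives the last bound.
\end{proof}

Hypothesis \A2 requires an exact limit, while the shapes of the
densities $g_j^2$ may vary irregularly with $j$. The following lemma
shows that their second moments are all that matters.

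\begin{lemma}\label{lem-var}
Let $\eta\in(0,1)$, and let $\tau_j\ge0$, $j\ge0$, be random variables
with $E\tau_j^2\le C_04^j$. There are $\lambda>0$ and continuous
functions $w_j\ge0$ on $\R$ such that $w_j=0$ on $(-\infty,2^j]$,
$\sup w_j\le C4^{\eta j}$, $w_j(s)\to0$ as $s\to\infty$, and
\[
\sum_{j\ge0}E\,w_j(t-\tau_j)=\lambda^2t^{2\eta}+o(1)
\qquad\text{as }t\to\infty .
\]
\end{lemma}

\begin{proof}
Set $\tau_j=0$ for $j<0$, $m_j=E\tau_j$ and $v(t)=t^{2\eta}$. For
$f\in C^2(0,\infty)$ let
\[
|f|_*=\max_{r=0,1,2}\ \sup_{t>0}\ t^{r-2\eta}|f^{(r)}(t)|,
\]
so that $|v|_*\le2$. Fix a smooth $\chi\ge0$ supported in $(1/2,2)$
with $\sum_{l\in\mathbb Z}\chi(2^{-l}t)=1$ for $t>0$. Put
$f_l(t)=f(t)\chi(2^{-l}t)$. Then
$\sup|f_l^{(r)}|\le C|f|_*2^{l(2\eta-r)}$ for $r\le2$. For integers
$k\ge2$ with $4^{k-2}\ge C_0$, define
\[
P_kf(t)=\sum_{j\in\mathbb Z}E\,f_{j+k}(t+m_j-\tau_j).
\]

\emph{Step 1.} There is $M$, independent of $k$, such that
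\begin{equation}\label{Pk}
|f-P_kf|\le M4^{-k}|f|_*\,v,\qquad|f-P_kf|_*\le M|f|_* .
\end{equation}
Write $l=j+k$. Since $m_j\le2^{l-2}$, both $f_l(t)$ and the $j$-th
term of $P_kf(t)$ vanish unless $2^l<4t$. As $m_j-\tau_j$ is centered,
Taylor's formula bounds their difference by
\[
\tfrac12E(\tau_j^2)\sup|f_l''|\le C4^{-k}|f|_*4^{\eta l}.
\]
Summing over $2^l<4t$ gives the first inequality.

For the second, differentiate $r\le2$ times. At most four terms have
$t/4<2^l<4t$, and each is bounded by $C|f|_*t^{2\eta-r}$. If
$2^l\le t/4$, only the event $\{\tau_j>t/2\}$ contributes, and its
probability is at most $4^l/t^2$. These terms therefore sum to at most
\[
C|f|_*t^{-2}\sum_{2^l\le t/4}2^{l(2\eta-r+2)}\le C|f|_*t^{2\eta-r}.
\]
The series converge locally uniformly, so $P_kf\in C^2$ and (\ref{Pk})
holds.

\emph{Step 2.} Fix $\beta\in(2\eta,2)$. Choose an integer $d\ge1$ with
$2^{(2-\beta)d}\ge M+1$, and then an admissible $k_0$ with
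$2M4^{-k_0}\le2^{-\beta d}$. Put $k_n=k_0+dn$,
$\delta_n=2^{-\beta dn}$ and
\[
f^0=v,\qquad f^{n+1}=\delta_{n+1}v+f^n-P_{k_n}f^n .
\]
By (\ref{Pk}) and induction, $|f^n|_*\le2(M+1)^n$. Hence
\[
|f^n-P_{k_n}f^n|\le2M4^{-k_0}\big(4^{-d}(M+1)\big)^nv\le\delta_{n+1}v ,
\]
and so $0\le f^n\le2\delta_nv$ for every $n$. Summing the recursion
gives
\[
\sum_{n\ge0}P_{k_n}f^n=\lambda^2v,\qquad
\lambda^2:=\sum_{n\ge0}\delta_n .
\]

\emph{Step 3.} Put $w_j(s)=\sum_{n\ge0}f^n_{j+k_n}(s+m_j)\ge0$. The
last identity says that
$\sum_{j\in\mathbb Z}Ew_j(t-\tau_j)=\lambda^2t^{2\eta}$. The $n$-th
term of $w_j(s)$ vanishes unless $2^{j+k_n-2}<s<2^{j+k_n+1}$. At most
three values of $n$ satisfy this, and for them
$\delta_n\le C(2^j/s)^\beta$. Thus
\[
w_j(s)\le C2^{\beta j}s^{2\eta-\beta}\mathbf 1_{\{s>2^j\}} .
\]
This gives the stated properties of $w_j$. It also shows that the
indices $j<0$ contribute $O(t^{2\eta-\beta})=o(1)$.
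\end{proof}

\section{Asymptotic behavior of the estimators}\label{sect-main}

\subsection{Strong consistency}

\begin{theorem}\label{th-cons}
Assume \A1. If $(\theta,\mu)\notin\Z_G\times\{0\}$, the three LSEs are
strongly consistent. If $(\theta,\mu)\in\Z_G\times\{0\}$, then
$\liminf_{T\to\infty}\widetilde\theta_T\le0$ almost surely, and
$\widetilde\theta_T$ does not converge to $\theta$ in probability.
\end{theorem}

\begin{proof}
The first case is the one covered by the argument of \cite{EE}; we
include a short proof. The Gaussian variable $A=\mu+\zeta(\theta)$ is
almost surely non-zero, and $X_t=Ae^{\theta t}+O(t^{\gamma'})$. Hence
$S_T\sim A^2e^{2\theta T}/(2\theta)$,
$\overline X_T=O(e^{\theta T}/T)$ and
\[
(\widetilde\theta_T-\theta)S_T
=\frac12X_T^2-\theta\int_0^TX_t^2dt-\overline X_T(\alpha T+G_T)
=O(T^{\gamma'}e^{\theta T}).
\]
So $\widetilde\theta_T-\theta=O(T^{\gamma'}e^{-\theta T})$, and
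$\widetilde\alpha_T-\alpha
=G_T/T-(\widetilde\theta_T-\theta)\overline X_T\to0$.

In the second case $X_t=-U_t(\theta)=O(t)$, so $S_T=O(T^3)$. Since $G$
is not identically zero, almost surely $S_{T_0}>0$ for some $T_0$. Now
$S_T'=(X_T-\overline X_T)^2\ge X_T^2-2X_T\overline X_T$. Therefore
\[
\int_{T_0}^T\max(\widetilde\theta_t,0)\,dt
\le\frac12\log\frac{S_T}{S_{T_0}}=O(\log T).
\]
This gives the lower limit. By Fubini's theorem and bounded
convergence, it also gives
$\frac1T\int_0^TP(\widetilde\theta_t>\theta/2)dt\to0$.
\end{proof}

\subsection{The exceptional sets}

\begin{theorem}\label{th-sets}
Let $0<\eta\le\gamma<1$ and $\Z\subset(0,\infty)$. The following are
equivalent.
\begin{itemize}
\item[(a)] $\Z=\Z_G$ for a noise satisfying \A1 and \A2 with exponents
$\gamma$ and $\eta$.
\item[(b)] $\Z=\Z_G$ for such a noise which also satisfies \A3--\A5
for every $\theta>0$.
\item[(c)] $\Z$ satisfies (\ref{B}) and (\ref{C}).
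\end{itemize}
Under \A1 alone, for any given $\gamma$, the exceptional sets are
exactly the sets satisfying (\ref{B}).
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Steps 1 and 2 show that (a) implies (c), and
Step 3 shows that (c) implies (b). The last assertion follows from
Step 1, and from Step 3 with $\eta=\gamma/2$.

\medskip
\emph{Step 1: \A1 implies (\ref{B}).} Choose $t_0$ with
$\|G_{t_0}\|>0$. The function $\ell(z)=E[\widehat G(z)G_{t_0}]$ is
analytic, is not identically zero, and vanishes on $\Z_G$. By
(\ref{growth}) it is bounded on $\re z>1$. On the disc $|z-1|<1$ we
have $|z|^2<2\re z$, so $z^4\ell(z)$ is bounded there. By (H2), the
points of $\Z_G$ satisfy $\sum_{a>2}1/a<\infty$ and
$\sum_{a\le1}a<\infty$. Only finitely many lie in $[1,2]$.

\medskip
\emph{Step 2: \A1 and \A2 imply (\ref{C}).} By Plancherel's identity
and \A2, as $x\to0$,
\begin{equation}\label{Ix}
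I(x):=\frac1{2\pi}\int_\R\|\widehat G(x+iy)\|^2dy
=\int_0^\infty e^{-2xt}\|G_t\|^2dt\sim c_1x^{-1-2\eta},\qquad c_1>0 .
\end{equation}
We first show that low frequencies carry a fixed share of this energy.
The Laplace transform of $t\mapsto G_t-G_{t-h}$ is
$(1-e^{-zh})\widehat G(z)$, and $|1-e^{-zh}|\ge|\sin(yh)|$ when
$\operatorname{Im}z=y$. So \A1 gives
\[
\frac1{2\pi}\int_\R\sin^2(yh)\|\widehat G(2x+iy)\|^2dy
\le\frac{ch^{2\gamma}}{4x}.
\]
For $|y|\ge\omega$, the mean of $\sin^2(yh)$ over $h\in[0,1/\omega]$
is at least $1/4$. Hence the frequencies $|y|\ge\omega$ contribute at
most $c\,\omega^{-2\gamma}/x$ to $I(2x)$. Take
$x=\varepsilon\omega^{\gamma/\eta}$, so that this bound equals
$c\,\varepsilon^{2\eta}x^{-1-2\eta}$. By (\ref{Ix}) we can fix
$\varepsilon\in(0,1/4]$ and $c_2>0$ such that, for all small $\omega$,
\begin{equation}\label{low}
\frac1{2\pi}\int_{|y|\le\omega}\|\widehat G(2x+iy)\|^2dy
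\ge\frac12I(2x)\ge c_2I(x).
\end{equation}

Let $a_1,\dots,a_n$ be the points of $\Z_G\cap[\omega/2,\omega]$, and
note that $x\le\omega/4$. Put
\[
b(z)=\prod_{l=1}^n\frac{z-a_l}{z+a_l-2x}.
\]
By (H3), $\frac1{2\pi}\int\|(\widehat G/b)(2x+iy)\|^2dy\le I(x)$. For
$|y|\le\omega$,
\[
|b(2x+iy)|^2=\prod_{l=1}^n\left(1-\frac{4x(a_l-x)}{a_l^2+y^2}\right)
\le\exp\left(-\frac{nx}{2\omega}\right).
\]
The left side of (\ref{low}) is therefore at most
$e^{-nx/(2\omega)}I(x)$. It follows that $n\le C\omega/x$, which is
(\ref{C}).

\medskip
\emph{Step 3: construction of the noise.} Assume (c). Take the kernels
$g_j$ of Lemma \ref{lem-ker}, and apply Lemma \ref{lem-var} to
variables $\tau_j$ with densities $g_j^2$. With $B$ as in
(\ref{blaschke}), define $g\in L^2(0,\infty)$ by
$\widehat g(z)=B(z)(1+z)^{-\gamma-1/2}$. For independent Brownian
motions $W,W^0,W^1,\dots$, put
\begin{equation}\label{noise}
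G=G'+G'',\quad G'_t=\int_0^tg(t-s)dW_s,\quad
G''_t=\sum_{j\ge0}\int_0^tg_j(t-s)\sqrt{w_j(s)}\,dW^j_s .
\end{equation}
At time $t$, only the terms with $2^j<t$ are non-zero. The process
$G'$, and each single term of $G''$, has bounded variance.

By the stochastic Fubini theorem,
\[
\widehat G(\theta)=\widehat g(\theta)\int_0^\infty e^{-\theta s}dW_s
+\sum_j\widehat g_j(\theta)\int_0^\infty e^{-\theta s}\sqrt{w_j(s)}\,dW^j_s .
\]
The terms are independent. All vanish on $\Z$, and the first vanishes
nowhere else. So $\Z_G=\Z$.

Since $|\widehat g(iy)|^2\le|y|^{-1-2\gamma}$, Plancherel's identity
gives $\|G'_{t+h}-G'_t\|^2\le Ch^{2\gamma}$. Since
$\sup w_j\le C4^{\eta j}=C\omega_j^{-2\gamma}$ and $(\omega_j)$ is
geometric,
\[
\|G''_{t+h}-G''_t\|^2
\le C\sum_j\omega_j^{-2\gamma}\min(1,\omega_j^2h^2)\le Ch^{2\gamma}.
\]
This is \A1. Also
$\|G_t\|^2=\sum_jEw_j(t-\tau_j)+O(1)=\lambda^2t^{2\eta}+O(1)$, which
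gives \A2.

Fix $\theta>0$ and split $\xi_T=\xi_T'+\xi_T''$ according to
(\ref{noise}). These variables have the same form as $G_T'$ and
$G_T''$, with $g,g_j$ replaced by kernels $\kappa,\kappa_j$ whose
Laplace transforms are multiplied by $z/(z+\theta)$. In particular
$\|\kappa_j\|_2\le\|g_j'\|_2/\theta$. The $j$-th term of $\xi_T''$ has
variance
\[
\int_0^\infty\kappa_j(u)^2w_j(T-u)du\le C\omega_j^{2-2\gamma}.
\]
The bound is summable, and each variance tends to $0$ because $w_j$
does. So $\|\xi_T''\|\to0$, and \A3 holds with
$\sigma_G=\|\kappa\|_2>0$. Next,
\[
|E(G_s\xi_T)|\le\|g\|_2\Big(\int_{T-s}^T\kappa(u)^2du\Big)^{1/2}
+\|G''_s\|\,\|\xi_T''\|\longrightarrow0,
\]
which is \A4. Finally, $E(G_sG_T)$ involves only $G'$ and the terms
with $2^j<s$, so it is bounded in $T$. Moreover
$|E(G_T\xi_T)|\le C+\|G_T''\|\,\|\xi_T''\|=o(T^\eta)$. This is \A5.
\end{proof}

\subsection{Rates of convergence}

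Fix $\Theta=[\theta_-,\theta_+]\times[-m,m]$ with $\theta_->0$. For
$T\ge1$, define a pilot estimator $\check\theta_T$ by letting
$e^{-\check\theta_T}$ be the point of
$[e^{-\theta_+},e^{-\theta_-}]$ nearest to $X_{T-1}/X_T$ (any point if
$X_T=0$). Put $V_T=X_{T-1}-e^{-\theta}X_T$. The exponential term of
(\ref{rep}) cancels in $V_T$, so uniformly on $\Theta$,
\begin{equation}\label{pilot}
|\check\theta_T-\theta|\,|X_T|\le e^{\theta_+}|V_T|,\qquad\|V_T\|\le C .
\end{equation}

Let $F$ be the finite set $\Z_G\cap[\theta_-,\theta_+]$. For $b\in F$
put
\[
h_b(s)=\frac{d}{ds}\big(s^{k_b-1}e^{-bs}\big)
=(-1)^{k_b}\partial_z^{k_b-1}\big(ze^{-zs}\big)\Big|_{z=b},\qquad
J_b(t)=\int_0^th_b(s)X_sds .
\]
Let $b^*$ maximize $|J_b(\sqrt T)|$ over $b\in F$, with ties broken by
taking the smallest. Define
\[
\theta_T^*=\begin{cases}
\check\theta_T&\text{if }|X_T|\ge e^{\check\theta_TT/2}
\text{ or }F=\emptyset,\\
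b^*&\text{otherwise, if }k_{b^*}=1,\\
J_{b^*}(T)^{-1}\int_0^Th_{b^*}(s)dX_s&\text{otherwise, if }k_{b^*}\ge2 .
\end{cases}
\]
This estimator uses the law of $G$ only through $F$ and the orders
$k_b$.

\begin{theorem}\label{th-upper}
For every noise satisfying \A1,
\[
\lim_{x\to\infty}\ \limsup_{T\to\infty}\ \sup_{(\theta,\mu)\in\Theta}
P\left(e^{\theta T/2}|\theta_T^*-\theta|>x\right)=0 .
\]
\end{theorem}

\begin{proof}
Otherwise there are $p>0$, $T_n\to\infty$ and
$(\theta_n,\mu_n)\in\Theta$ such that
\begin{equation}\label{contra}
P\left(e^{\theta T/2}|\theta_T^*-\theta|>n\right)\ge p .
\end{equation}
Here and below we drop the index $n$ from $T,\theta,\mu$. We may
assume that $\theta$ converges to a limit $a$.

\emph{Step 1: the parameters approach an exceptional point.} The event
$|V_T|\le T$ has probability tending to one. On this event, for large
$T$, (\ref{pilot}) shows that $|X_T|\ge e^{\theta_-T/2}$ implies
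$T|\check\theta_T-\theta|\le1$. There are then two possibilities.
\begin{itemize}
\item If $|X_T|\ge e^{\check\theta_TT/2}$, then
$|X_T|\ge\frac12e^{\theta T/2}$, so
$e^{\theta T/2}|\theta_T^*-\theta|\le C|V_T|$.
\item If $|X_T|<e^{\check\theta_TT/2}$, then $|X_T|\le2e^{\theta T/2}$.
\end{itemize}
So (\ref{contra}) forces $P(|X_T|\le2e^{\theta T/2})\ge p/2$ for large
$n$. As $X_T$ is Gaussian, its mean and standard deviation are
$O(e^{\theta T/2})$. By (\ref{rep}),
\[
|\mu|+\|\zeta(\theta)\|=O(e^{-\theta T/2}).
\]
Hence $a\in F$ and
\begin{equation}\label{close}
|\theta-a|^{k_a}=O(e^{-\theta T/2}).
\end{equation}

\emph{Step 2: the estimator selects this point.} Let $X^\circ=-U(a)$
be the solution for the parameter $(a,0)$. By Step 1 and Lemma
\ref{lem-rep}, there is $\varepsilon>0$ such that
\[
\|X_t-X_t^\circ\|\le Ce^{-\varepsilon T}e^{at},\qquad0\le t\le T .
\]
Put $J_b^\circ=\int_0^\infty h_b(s)X_s^\circ ds$. It follows that
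$J_b(\sqrt T)\to J_b^\circ$ for all $b\in F$, and
$J_a(T)\to J_a^\circ$, in $L^2(\Omega)$. By (\ref{GV}), the Laplace
transform of $X^\circ$ is $\zeta(z)/(z-a)$. Therefore
\[
J_b^\circ=(-1)^{k_b}\,\partial_z^{k_b-1}
\frac{z\zeta(z)}{z-a}\bigg|_{z=b}.
\]
The function being differentiated vanishes to order $k_b$ at each
$b\ne a$, and to order exactly $k_a-1$ at $a$. So $J_b^\circ=0$ for
$b\ne a$, while $J_a^\circ$ is a non-degenerate Gaussian variable.
Thus $P(b^*=a)\to1$ and $1/J_a(T)=O_P(1)$.

\emph{Step 3: conclusion.} If $k_a=1$, then (\ref{close}) contradicts
(\ref{contra}). Let $k=k_a\ge2$. By (\ref{GV}),
\begin{equation}\label{IV}
\int_0^Th_a\,dX-\theta J_a(T)=\alpha\int_0^Th_a\,ds+\int_0^Th_a\,dG .
\end{equation}
Here $\int_0^Th_a\,ds=T^{k-1}e^{-aT}$, because $k\ge2$. Also
$\int_0^\infty h_a\,dG=(-1)^k\partial_z^{k-1}(z\zeta(z))|_{z=a}=0$.
Hence
\[
\int_0^Th_a\,dG=\int_T^\infty h_a'(s)(G_s-G_T)ds ,
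\]
which has norm $O(T^{k-1}e^{-aT})$. The third formula for $\theta_T^*$
thus has error $O_P(T^{k-1}e^{-aT})$. This again contradicts
(\ref{contra}).
\end{proof}

We now show that this rate cannot be improved, whatever the exponents.

\begin{theorem}\label{th-lower}
Let $0<\eta\le\gamma<1$ and $a>0$. Let $G$ be the noise (\ref{noise})
for $\Z=\{a\}$, which satisfies \A1--\A5 for every $\theta>0$. Let
$\mathcal N$ be a neighborhood of $(a,0)$ and let $\varepsilon_T\to0$.
For any estimators $\widehat\theta_T$ based on $\{X_t,t\le T\}$, which
may depend on the law of $G$,
\[
\sup_{(\theta,\mu)\in\mathcal N}
P\left(e^{\theta T/2}|\widehat\theta_T-\theta|>\varepsilon_T\right)
\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
We put a Gaussian prior on $(\theta,\alpha)$ and bound the posterior
variance of $\theta$ from below. Let $\nu=\gamma-\frac12$. Changing
the sign of $W$ if necessary, we have
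$\widehat g(z)=\frac{z-a}{z+a}(1+z)^{-1-\nu}$.

\emph{Step 1: the likelihood.} The causal operator
\[
\Lambda f(t)=f(t)+\frac{\nu}{\Gamma(1-\nu)}
\int_0^\infty\big(f(t)-f(t-u)\big)e^{-u}u^{-1-\nu}du
\]
multiplies Laplace transforms by $(1+z)^\nu$. The process $\Lambda X$
is continuous, since $X_0=0$ and $X$ is H\"older of some order above
$\nu$. With $\mathbf1$ the indicator of $[0,\infty)$, we have
$|\Lambda\mathbf1(t)|\le C(1+t^{-|\nu|})$, which is locally square
integrable. Put
\begin{equation}\label{K}
\K f(t)=\Lambda f(t)-\int_0^t\Lambda f(s)ds
+2(1+a)\int_0^te^{a(t-s)}\Lambda f(s)ds .
\end{equation}
Since $1-\frac1z+\frac{2(1+a)}{z-a}=\frac{(z+a)(1+z)}{z(z-a)}$, the
multiplier of $\K$ is $1/(z\widehat g(z))$. Hence
\begin{equation}\label{inverse}
\int_0^tg(t-s)\K f(s)ds=\int_0^tf(s)ds
\qquad\text{for }f=X\text{ and }f=\mathbf1 .
\end{equation}

Start from the probability $P_0$ under which (\ref{noise}) is built,
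and set $X=G$. Let $\mathcal F_t$ be generated by the whole of $G''$
and by $W$ on $[0,t]$. For $(\theta,\alpha)\in\R^2$, put
$\psi=\theta\K X+\alpha\K\mathbf1$ and
\begin{equation}\label{lik}
\frac{dP_{\theta,\alpha}}{dP_0}
=\exp\left(\int_0^T\psi_t\,dW_t-\frac12\int_0^T\psi_t^2dt\right)
\quad\text{on }\mathcal F_T .
\end{equation}
The process $\K X$ is continuous and Gaussian, and
$\K\mathbf1\in L^2(0,T)$. So Novikov's condition holds on short
intervals, and (\ref{lik}) is a probability density. Under
$P_{\theta,\alpha}$, the process $W-\int_0^\cdot\psi\,ds$ is a
Brownian motion independent of $G''$, and the law of $G''$ is
unchanged. By (\ref{inverse}), $X$ then solves
$dX=(\alpha+\theta X)dt+dG$ on $[0,T]$ for a copy of $G$.

\emph{Step 2: the posterior.} Let $\delta=e^{-aT/2}$, and give
$\theta-a$ and $\alpha$ independent centered normal priors of variance
$\delta^2$. By (\ref{lik}), the posterior given $\mathcal F_T$ is
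Gaussian. Its precision matrix has the quadratic form
\[
Q(u,v)=\delta^{-2}(u^2+v^2)+\int_0^T(u\K X+v\K\mathbf1)^2dt .
\]
The posterior variance of $\theta$ is $1/Q_*$, where
$Q_*=\min_vQ(1,v)$. Therefore, for $r>0$,
\begin{equation}\label{post}
P\big(|\widehat\theta_T-\theta|\le r\,\big|\,\mathcal F_T\big)
\le\min\big(1,r\sqrt{Q_*}\big).
\end{equation}

\emph{Step 3: $Q_*=O_P(\delta^{-2})$ under the joint law.} It suffices
to prove this uniformly over $|\theta-a|+|\alpha|\le R\delta$, for each
fixed $R$. As $\zeta(a)=0$, such parameters satisfy
$\|\mu+\zeta(\theta)\|\le C\delta$. For large $T$ and $t\le T$, Lemma
\ref{lem-rep} gives
\[
\|X_t-X_{t-u}\|\le C(1+\delta e^{at})\min(1,u^\gamma),
\quad\text{and hence}\quad
\|\Lambda X(t)\|\le C(1+\delta e^{at}).
\]
Choose the random number $v$ so that $f=\Lambda X+v\Lambda\mathbf1$
satisfies $\int_0^Te^{-as}f(s)ds=0$. Since
$\int_0^Te^{-as}\Lambda\mathbf1(s)ds\to(1+a)^\nu/a>0$, we obtain
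\[
\|v\|\le C(1+\delta T)\le C,\qquad
\|f(t)\|\le C(1+t^{-|\nu|}+\delta e^{at}).
\]
This choice of $v$ removes the unstable part of (\ref{K}):
\[
\K X(t)+v\K\mathbf1(t)
=f(t)-\int_0^tf(s)ds-2(1+a)\int_t^Te^{-a(s-t)}f(s)ds .
\]
The middle term has norm at most $C(1+t+\delta e^{at})$. The last term
is given by an operator whose norm on $L^2(0,T)$ is at most
$2(1+a)/a$. Consequently
\[
EQ_*\le EQ(1,v)\le C\big(\delta^{-2}+T^3+\delta^2e^{2aT}\big)
\le C\delta^{-2}.
\]

By (\ref{post}), the joint probability of
$|\widehat\theta_T-\theta|\le2\varepsilon_T\delta$ tends to zero. With
prior probability tending to one, $(\theta,\alpha/\theta)\in\mathcal N$
and $e^{-\theta T/2}\le2\delta$. The theorem follows.
\end{proof}

\begin{remark}\label{rem-mu}
Suppose that $\mu=0$ is known, as in \cite{EEO}. The term in $\alpha$
is then absent from (\ref{IV}), so the ratio
$J_a(T)^{-1}\int_0^Th_a\,dX$ can also be used at a simple zero. By the
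proof of Theorem \ref{th-upper}, its error is $O_P(e^{-aT})$ whenever
$|\theta-a|$ is exponentially small. This covers the range of $\theta$
used in Theorem \ref{th-lower}. The obstruction found there thus comes
from the unknown level.
\end{remark}

We turn to the level. For $a\ge0$, define
\[
\mu_T^{(a)}=\frac{\check\theta_T^{-1}\int_0^Te^{-as}dX_s
-\int_0^Te^{-as}X_sds}{\int_0^Te^{-as}ds}.
\]

\begin{proposition}\label{prop-mu}
Assume \A1 and let $(\theta,\mu)\in\Theta$.
\begin{itemize}
\item[(i)] The estimator $\mu_T^{(0)}$ is strongly consistent. Under
\A2, $T^{1-\eta}(\mu_T^{(0)}-\mu)$ converges in law to
$\lambda_GN_1/\theta$.
\item[(ii)] If $a\in\Z_G$ and $(\theta,\mu)\notin\Z_G\times\{0\}$,
then $\mu_T^{(a)}-\mu$ is $O_P(e^{-\min(a,\theta)T})$ for
$\theta\ne a$, and $O_P(Te^{-aT})$ for $\theta=a$.
\end{itemize}
\end{proposition}

\begin{proof}
By (\ref{GV}),
\[
\big(\mu_T^{(a)}-\mu\big)\int_0^Te^{-as}ds
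=\frac1\theta\int_0^Te^{-as}dG_s
+\Big(\frac1{\check\theta_T}-\frac1\theta\Big)\int_0^Te^{-as}dX_s .
\]
For $a=0$, (\ref{pilot}) gives
$|\mu_T^{(0)}-\mu-G_T/(\theta T)|\le C|V_T|/T$. Since $V_T$ is bounded
in $L^2(\Omega)$ and is $O(T^{\gamma'})$ almost surely, (i) follows.

In (ii), the first integral on the right equals $-e^{-aT}U_T(a)$. By
(\ref{rep}) and (\ref{pilot}),
$\check\theta_T-\theta=O_P(e^{-\theta T})$. The last integral equals
$e^{-aT}X_T+a\int_0^Te^{-as}X_sds$. It is $O_P(1+e^{(\theta-a)T})$ for
$\theta\ne a$, and $O_P(T)$ for $\theta=a$.
\end{proof}

\begin{remark}
For the noise of Theorem \ref{th-lower} and $\theta>a$, the rate
$e^{aT}$ in (ii) cannot be improved locally uniformly in $\mu$, even
if $\theta$ is known. Indeed, by (\ref{lik}) and (\ref{K}), the
Kullback--Leibler divergence between the levels $\mu$ and $\mu'$ is at
most
$\frac12\theta^2(\mu-\mu')^2\int_0^T(\K\mathbf1)^2dt
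\le C(\mu-\mu')^2e^{2aT}$.
\end{remark}

\section{Applications to Gaussian Vasicek processes}\label{sect-appli}

\subsection{Fractional, subfractional and bifractional Vasicek processes}

The three noises treated in \cite[Section 4]{EE} are self-similar, so
the next result applies to them.

\begin{proposition}\label{prop-empty}
If a noise is self-similar or has stationary increments, then
$\Z_G=\emptyset$.
\end{proposition}

\begin{proof}
Self-similarity of index $H$ gives
$\|\zeta(\theta)\|=\theta^{-H}\|\zeta(1)\|$, and $\zeta$ is not
identically zero. If the increments are stationary and $a\in\Z_G$,
then $\|U_t(a)\|=\|U_0(a)\|=\|\zeta(a)\|=0$ for all $t$. The solution
for the parameter $(a,0)$ then vanishes. So does $G$, which is
excluded.
\end{proof}

\subsection{Conditioned Vasicek processes}

A finite-rank change of covariance creates exceptional values in each
of these three models, without changing the limits in \A2--\A5.

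\begin{proposition}
Let $G$ satisfy \A1--\A5 and let $F\subset(0,\infty)$ be finite. Then
$G^F_t=G_t-E[G_t\,|\,\zeta(a),a\in F]$ satisfies \A1--\A5 with the
same $c,\gamma,\eta,\lambda_G,\sigma_G$, and its exceptional set
contains $F$.
\end{proposition}

\begin{proof}
We have $G^F=(I-\Pi)G$, where $\Pi$ is the orthogonal projection on
the span of the $\zeta(a)$, $a\in F$. This gives \A1 and the last
claim. Recall that $\zeta(a)=a\int_0^\infty e^{-as}G_sds$. By \A4, \A5
and dominated convergence, $E[\zeta(a)\xi_T]$ and
$T^{-\eta}E[\zeta(a)G_T]$ tend to zero. Hence $\|\Pi\xi_T\|\to0$ and
$T^{-\eta}\|\Pi G_T\|\to0$, so the limits in \A2--\A5 are unchanged.
\end{proof}

\subsection{A Vasicek process with ergodic paths}\label{sect-OU}

Let $Y_t=\int_0^te^{-(t-s)}dW_s$ and $G^a_t=Y_t-a\int_0^tY_sds$, for
$a>0$.

\begin{proposition}\label{prop-OU}
The noise $G^a$ satisfies \A1--\A5 for every $\theta>0$, with
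$\gamma=\eta=\frac12$, and its exceptional set is $\{a\}$. At
$(\theta,\mu)=(a,0)$,
\[
\big(T\widetilde\theta_T,\widetilde\mu_T\big)
\overset{Law}{\longrightarrow}\big(N^2/2,\ \sqrt2/N\big),
\]
where $N$ is standard normal. No single estimator of $\theta$ is
consistent at every parameter for all the noises $G^a$.
\end{proposition}

\begin{proof}
We have $G^a=(1+a)Y-aW$, which gives \A1 and \A2. This is a moving
average of $dW$ with the bounded kernel $(1+a)e^{-u}-a$, whose Laplace
transform is $\frac{z-a}{z(z+1)}$. So the exceptional set is $\{a\}$.
The kernel of $\xi_T$ has Laplace transform
$\frac{z-a}{(z+1)(z+\theta)}$ and decays exponentially. This gives \A3
and \A4. Both covariances in \A5 are bounded in $T$, so \A5 holds.

At $(a,0)$ the solution is $X=Y$, whatever the value of $a$. This
proves the last claim. The limit law follows from (\ref{LSE}), since
$\overline Y_T\to0$ and $S_T/T\to\frac12$ in probability, and $Y_T$
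converges in law to $N/\sqrt2$.
\end{proof}

The estimator $X_T^2/(2\int_0^TX_t^2dt)$ of \cite{EEO} also tends to
zero in probability in this example. The general consistency statement
of that paper therefore needs the restriction $\theta\notin\Z_G$ as
well.

\section{Appendix: Hardy spaces}

We use three classical facts; see \cite[Chapters 2 and 11]{Duren}. Let
$H^2_x$ be the space of analytic functions $\Phi$ on $\re z>x$ for
which $\sup_{u>x}\frac1{2\pi}\int|\Phi(u+iy)|^2dy$ is finite. This
supremum is the squared norm.
\begin{itemize}
\item[(H1)] (Paley--Wiener.) The Laplace transform is an isometry from
$L^2((0,\infty),e^{-2xt}dt)$ onto $H^2_x$. The boundary function of
$\widehat f$ is the Fourier transform of $e^{-xt}f(t)$.
\item[(H2)] (Blaschke.) The zeros $z_n$ of a bounded, non-zero
analytic function on the unit disc satisfy $\sum(1-|z_n|)<\infty$. On
the half-plane $\re z>0$ the condition is
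$\sum\re z_n/(1+|z_n|^2)<\infty$.
\item[(H3)] (F.~Riesz.) If $\Phi\in H^2_x$ vanishes at distinct real
points $a_1,\dots,a_n>x$, then
$\Phi(z)\prod_l\frac{z+a_l-2x}{z-a_l}$ belongs to $H^2_x$ and has the
same norm.
\end{itemize}
Facts (H1) and (H3) extend to functions with values in a separable
Hilbert space, by summing over an orthonormal basis.

\end{document}
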